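# The Asymptotically Exact Price of One Missing Noise Autocovariance in Lifted Single-Output LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting a noisy plant to a state of past inputs and outputs turns white noise into colored noise. A recent data-driven design describes the future lifted noise by its marginal covariance alone. This paper determines what such partial descriptions must cost. For a known minimal single-output plant of order $n$, lifted with window $n$, the noise has $n+1$ autocovariances. Suppose that any one of them is withheld. In the worst case over plants and weights, the best ratio to the linear quadratic Gaussian (LQG) cost that a linear time-invariant controller can guarantee is then
$$(1+o(1))\,\frac{e^{8Gn/\pi}}{16n},\qquad e^{8G/\pi}=10.303\ldots,$$
where $G$ is Catalan's constant. A static gain on the lifted state attains this ratio with no noise information at all. The formula allows correlation between process and measurement noise. For independent noises it is exact up to a factor $e^{8G/\pi}+o(1)$. We also show that the exact-data form of the recent design has no finite ratio on first-order plants, and that with two outputs no design based on the marginal covariance has one.

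**Index Terms.** Data-driven control, LQG control, colored noise, competitive ratio, corona theorem.

## I. Introduction

Data-driven output feedback is often reduced to state feedback on a vector of delayed inputs and outputs [1], [2]. The LQG controller is itself a static gain on a sufficiently long history [3]. Under noise, however, the disturbance of the lifted model is correlated in time.

Modares, Charalambous and Modares [1] show that this disturbance has finite memory. They bound its marginal covariance and use Young's inequality to cover its correlation with the lifted state. They note that a gap to the LQG cost may remain as the data length grows. We ask how far the gap can be reduced, either by a better use of the marginal covariance or by supplying further autocovariances.

Minimax control under uncertain noise statistics is classical [4], and relative-loss criteria have been studied in estimation [5], [6]. Recent work treats temporally correlated ambiguity [7] and distributionally robust regret [8]. Competitive control [9], [10] computes, for a given plant, the best ratio to a clairvoyant controller. Statistical lower bounds for learning LQG controllers appear in [11]. These works do not determine the worst-case ratio to the causal LQG optimum as a function of the order and of the noise statistics supplied.

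The contributions are as follows. All concern strictly causal linear time-invariant controllers and an exactly known plant.

1. **A guarantee without noise information:** Every minimal single-output plant of order $n$ with nonsingular state matrix has one lifted gain whose cost is within a factor $(1+o(1))e^{8Gn/\pi}/(16n)$ of optimal for all noise covariances (Theorem 2).

2. **A matching bound for one missing autocovariance:** This factor, including its leading constant, cannot be improved when all autocovariances but one are known exactly and the remaining one is known to any positive relative accuracy (Theorems 3 and 4). For independent process and measurement noises, we prove the lower bound with $n-1$ in place of $n$.

3. **Two cases with no finite ratio:** The exact-data form of the program in [1], with window one, has unbounded ratio on scalar plants, where any ratio above $2$ is achievable. With two outputs, every design based on the marginal covariance has unbounded ratio (Section V).

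The upper bound rests on a corona estimate with a sharp leading constant, uniform over all families of real spectra of degree $n$. The closest analytic result is Kalyabin's [12]: the logarithm of the least norm of an order-$n$ Sobolev extension from the half-line is asymptotic to $4Gn/\pi$. That problem corresponds to one family of spectra, the powers of the frequency. A related constant appears in Boyd's inequalities for polynomial factors [13]. Using the general corona bound of Treil and Wick [14] in place of Theorem 1 would lose a factor of order $n^3$ in the cost ratio. Our proof starts from the standard $\bar\partial$ method [15], [16], and the additional work is in Lemmas 3 and 4.

*Notation and definitions:* The symbol $\lambda$ denotes the unit delay and also a complex variable, and $\mathbb D$ is the open unit disc. A rational function is stable if it has no poles in $|\lambda|\le1$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of the Hardy space $H^p(\mathbb D)$ with normalized arc length. We put
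$$G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \beta=e^{4G/\pi}=3.2099\ldots$$

Let $\mathcal P_n$ be the cone of nonnegative functions
$$\Phi(e^{\mathrm i\vartheta})=r_0+2\sum_{j=1}^n r_j\cos j\vartheta .$$
By the Fejér–Riesz theorem, a nonzero $\Phi\in\mathcal P_n$ equals $|c|^2$ on the circle for a real polynomial $c$ of degree at most $n$, with $c(0)>0$ and no zeros in $\mathbb D$. We call $c$ its spectral factor.

**Definition 1.** A *summary* is a linear map $\mathcal M$ of $(r_0,\dots,r_n)$. It is *incomplete* if its kernel contains a cosine polynomial $\Delta$ with $\Delta(1)=1$.

Thus an incomplete summary is one that does not determine the spectrum at zero frequency. Any list of autocovariances that omits some $r_j$ is incomplete, with $\Delta=\cos j\vartheta$.

**Definition 2.** Let $\tau_n$ be the least constant with the following property. Take finitely many nonzero $\Phi_i\in\mathcal P_n$ with a strictly positive sum. Let $c_i$ be their spectral factors and $c$ that of the sum. Then there is a vector $g=(g_i)$ of $H^\infty$ functions with $\sum_i c_ig_i=c$ and $\|g\|_\infty\le\tau_n$.

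## II. Problem Statement

Consider the system and cost
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,$$
$$J=\lim_{k\to\infty}\mathbb E\big[q\,y_k^2+u_k^\top Ru_k\big],\qquad q>0,\quad R\succ0 .$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and the pairs $(w_k,v_k)$ are i.i.d., jointly Gaussian and zero-mean. A controller is *admissible* if it is finite-dimensional, linear, time-invariant, strictly causal and internally stabilizing.

**Assumption 1.** The output is scalar, $(A,B)$ is controllable, $(A,C)$ is observable, and $A$ is nonsingular.

**Assumption 2.** The noises $w_k$ and $v_k$ are independent.

Assumption 1 holds throughout, except in Proposition 2. Assumption 2, which is made in [1], is imposed only where stated.

Put $a=\det(I-\lambda A)$ and $b=\lambda C\operatorname{adj}(I-\lambda A)B+aD$. Then
$$ay=bu+e,\qquad e=\lambda C\operatorname{adj}(I-\lambda A)\,w+av. \tag{1}$$
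With window $n$, the lifted state $z_k$ of [1] stacks the previous $n$ inputs and outputs. Equation (1) gives
$$z_{k+1}=A_zz_k+B_zu_k+\xi_k,\qquad \xi_k=[0\ \cdots\ 0\ \ e_k]^\top .$$
The spectrum $\Phi$ of $e$ lies in $\mathcal P_n$, with $r_j=\mathbb E[e_ke_{k+j}]$. The marginal covariance $\Sigma^\xi$ carries exactly the summary $r_0$.

Write $J(\mathcal K,\Phi)$ for the cost of a controller $\mathcal K$. The LQG cost $J^\star(\Phi)$ is its infimum over admissible controllers.

**Problem 1:** For a summary $\mathcal M$, determine
$$\Pi_n(\mathcal M)=\sup_{A,B,C,D,q,R}\ \sup_{\Phi'}\ \inf_{\mathcal K}\ \sup_{\Phi:\ \mathcal M\Phi=\mathcal M\Phi'}\ \frac{J(\mathcal K,\Phi)}{J^\star(\Phi)},$$
where $\Phi$ and $\Phi'$ range over the nonzero spectra that (1) can produce. The same quantity under Assumption 2 is denoted by $\Pi_n^{\rm ind}(\mathcal M)$.

The designer thus knows the plant, the weights and the summary without error. If the summary contains all $n+1$ autocovariances, then $\Pi_n(\mathcal M)=1$.

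## III. Lifted Closed-Loop Representation

This section records standard facts in the form needed later.

**Lemma 1.**

(i) Every $\Phi\in\mathcal P_n$ is produced by some noise model. Under Assumption 2, every $V|a|^2+\Phi'$ with $V\ge0$ and $\Phi'\in\mathcal P_{n-1}$ is produced.

(ii) The closed-loop responses $y=Xe$, $u=-\lambda Ye$ of admissible controllers are exactly the stable real rational solutions $T=(X,Y)$ of
$$aX+\lambda bY=1. \tag{2}$$
Their cost is
$$J(T,\Phi)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(q|X|^2+Y^*RY\big)\,\Phi\,d\vartheta\ \ge\ q\,4^{-n}\max\Phi. \tag{3}$$

*Proof.* By observability, $\ell\mapsto C\operatorname{adj}(I-\lambda A)\ell$ maps $\mathbb R^n$ bijectively onto the polynomials of degree below $n$.

Let $\nu$ be scalar white noise. Taking $v=c(0)\nu$ and $w=\ell\nu$ with a suitable $\ell$ gives $e=c\nu$ for any real polynomial $c$ of degree at most $n$. Taking $v$ independent of $w=\ell\nu$ gives the second claim in (i).

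For an admissible controller, $X$ and $Y$ are causal and satisfy (2). They are stable because some $w=\ell\nu$ gives $e=\lambda\nu$. Conversely, (2) is the Bézout condition for $u=-\lambda YX^{-1}y$ to stabilize the plant [17].

The inequality in (3) follows from $X(0)=1$, which gives $\|cX\|_2\ge c(0)$, and from $|c|\le2^nc(0)$ on the circle. ∎

**Lemma 2.** Let $\Phi\in\mathcal P_n$ be strictly positive. There is an admissible controller $u_k=K_zz_k$ whose response minimizes (3) over all $H^2$ solutions of (2) with real coefficients.

*Proof.* Scale $\Phi$ so that its spectral factor has $c(0)=1$. Choose $\ell$ with $\lambda C\operatorname{adj}(I-\lambda A)\ell=c-a$, and put $A_\ell=A-\ell C$. Then $\det(I-\lambda A_\ell)=c$. Let $K$ be the stabilizing LQR gain for the stage cost $q(Cx+Du)^2+u^\top Ru$.

For a solution of (2), the coefficients of $cX$ and $-\lambda cY$ are the output and input of the plant after the single impulse $w_0=\ell$, $v_0=1$. In this experiment $u_0=0$, $y_0=1$ and $x_1=\ell$. By Parseval's identity its total cost is $J(T,\Phi)$, which is therefore minimized by $u_k=Kx_k$.

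The observer with gain $\ell$ reproduces $x_k$ exactly in this experiment. The resulting controller satisfies
$$c\,u=\lambda K\operatorname{adj}(I-\lambda A_\ell)\big[(B-\ell D)u+\ell y\big],$$
and this recursion has the form $u_k=K_zz_k$. On any noise-free plant trajectory, it implies $c(\lambda)(u-Kx)=0$ after $n$ steps. Since $c$ has no zeros in $|\lambda|\le1$ and $A+BK$ is Schur, all signals decay. ∎

## IV. The Optimal Cost Ratio under Incomplete Noise Information

### A. A Corona Estimate for Real Spectra

Fix a family as in Definition 2, and put
$$\theta=(c_i/c)_i,\qquad \chi=-\log|\theta|^2 .$$
The vector $\theta$ is analytic and nonzero near the closed disc, and $|\theta|=1$ on the circle. Hence $\chi\ge0$.

We use the coordinates $\lambda=(1-s)/(1+s)$ and $s=e^{t+\mathrm i\phi}$, with $|\phi|<\pi/2$. The polynomials $f_i(s)=(1+s)^nc_i(\lambda)$ and $f(s)=(1+s)^nc(\lambda)$ are real, have degree at most $n$, and have no zeros in $\operatorname{Re}s>0$. Set
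$$h=\log\sum_i|f_i|^2,\qquad\text{so that}\qquad \chi=\log|f|^2-h .$$

For any real polynomial $f$ without zeros in $\operatorname{Re}s>0$, Poisson's formula reads
$$\log|f(e^{t+\mathrm i\phi})|=\int_{\mathbb R}P_\phi(x)\log|f(\mathrm ie^{t+x})|\,dx,\qquad P_\phi(x)=\frac{\cos\phi\,\cosh x}{\pi(\cosh^2x-\sin^2\phi)}. \tag{4}$$
The kernel $P_\phi$ is an even probability density. Define
$$U(\phi)=\int_0^\infty xP_\phi(x)\,dx .$$
Then $U$ is even and $U(0)=2G/\pi$. The function $\int(t+x)_+P_\phi(x)\,dx$ is harmonic in $(t,\phi)$, so
$$U''(\phi)=-P_\phi(0)=-\frac1{\pi\cos\phi}.$$
Laplace's method gives
$$e^{2nU(\phi)}\le\beta^ne^{-n\phi^2/\pi},\qquad \int_{-\pi/2}^{\pi/2}e^{2nU(\phi)}\,d\phi=(1+o(1))\frac{\pi\beta^n}{\sqrt n}. \tag{5}$$

**Lemma 3.**

(i) If $|\phi|\ge\pi/4$, then $e^\chi\le8^{n/2}$.

(ii) If $|\phi|\le\pi/4$, then
$$0\le h_t\le2n,\qquad 0\le h_{tt}\le h_t(2n-h_t),\qquad h_{\phi\phi}\le n^2\tan^2\phi, \tag{6}$$
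and
$$\chi(t,\phi)\le\int_{\mathbb R}\Gamma_\phi(t-t')\,h_{tt}(t',\phi)\,dt',\qquad \Gamma_\phi(t)=\int_{|t|}^\infty(x-|t|)P_\phi(x)\,dx. \tag{7}$$

*Proof.* Each $f_i$ is a constant times factors $s+\alpha$ and $s^2+\alpha s+\gamma$ with $\alpha,\gamma\ge0$. For $s=\rho e^{\mathrm i\phi}$,
$$\begin{aligned}
|s+\alpha|^2&=\rho^2+\alpha^2+2\alpha\rho\cos\phi,\\
|s^2+\alpha s+\gamma|^2&=(\rho^2-\gamma)^2+\alpha^2\rho^2+2\alpha\rho(\rho^2+\gamma)\cos\phi+4\gamma\rho^2\cos^2\phi .
\end{aligned}\tag{8}$$

(i) After rescaling $s$, it suffices to treat $s_0=e^{\mathrm i\phi}$. Put $L(\omega)=|\omega^2+s_0^2|/|\sin2\phi|$. For real $\gamma$, the imaginary part of $(\gamma+s_0^2)\overline{(\omega^2+s_0^2)}$ is $(\omega^2-\gamma)\sin2\phi$. Therefore
$$|\gamma-\omega^2|\le L(\omega)\,|\gamma+s_0^2| .$$
Taking $\gamma=0$ and $\gamma\to\infty$ shows that $L\ge\max(1,\omega^2)$.

At $s_0$, the two expressions in (8) are at least $1+\alpha^2$ and $|\gamma+s_0^2|^2+\alpha^2$, respectively. Comparing factor by factor gives $|f_i(\mathrm i\omega)|^2\le L(\omega)^n|f_i(s_0)|^2$.

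Now $L$ is the boundary modulus of the real polynomial $(s+s_0)(s+\bar s_0)/\sin2\phi$. Its modulus at $s_0$ is $2/|\sin\phi|\le\sqrt8$. Summing over $i$ and applying (4) proves (i).

(ii) Since $\cos2\phi\ge0$, (8) shows that each $|f_i|^2$ is a polynomial in $\rho$ of degree at most $2n$ with nonnegative coefficients. The same holds for their sum. Thus $h_t$ and $h_{tt}$ are the mean and variance of a distribution on $\{0,\dots,2n\}$, which proves the first two claims in (6).

For the same reason, each $h_i=\log|f_i|^2$ is convex in $t$. Being harmonic, it is concave in $\phi$.

By (8), $|f_i|^2$ is also a polynomial in $\cos\phi$ of degree at most $n$ with nonnegative coefficients. Hence $|\partial_\phi h_i|\le n\tan|\phi|$, and
$$h_{\phi\phi}\le\sum_ie^{h_i-h}\big(\partial_\phi^2h_i+(\partial_\phi h_i)^2\big)\le n^2\tan^2\phi .$$

The constant term of that polynomial in $\cos\phi$ is $|f_i(\mathrm i\rho)|^2$. So $\log|f(\mathrm ie^t)|^2\le h(t,\phi)$, and (4) yields
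$$\chi(t,\phi)\le\int P_\phi(x)\big[h(t+x,\phi)-h(t,\phi)\big]\,dx .$$
Taylor's formula with integral remainder and the evenness of $P_\phi$ give (7). ∎

The next lemma compares an arbitrary family with the pair $\{1,s^n\}$, for which $h_{tt}=h_t(2n-h_t)$. It uses the elementary one-dimensional case of the Kneser–Poulsen inequality for intersections.

**Lemma 4.** As $n\to\infty$, uniformly over all families and all $|\phi|\le\pi/4$,
$$\int_{\mathbb R}(e^\chi-1)^2\,dt\le(1+o(1))\frac{e^{4nU(\phi)}}{2n},\qquad \int_{\mathbb R}(e^\chi-1)\,dt=O\!\Big(\frac{e^{2nU(\phi)}}n\Big).$$

*Proof.* Fix $\phi$ and drop it from the notation. If $h_{tt}\equiv0$, then $\chi\equiv0$ by (7). Otherwise $h_{tt}>0$ everywhere, and $\sigma=h_t/n-1$ maps $\mathbb R$ increasingly onto an interval $I\subseteq(-1,1)$.

By (6), the inverse map $t(\sigma)$ has derivative at least $1/(n(1-\sigma^2))$. With $t_*(\sigma)=n^{-1}\operatorname{artanh}\sigma$, it follows that
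$$|t(\sigma)-t(\sigma')|\ge|t_*(\sigma)-t_*(\sigma')| .$$
Inequality (7) becomes $\chi(t)\le n\int_I\Gamma(t-t(\sigma))\,d\sigma$. Define
$$\chi_*(t)=n\int_{-1}^1\Gamma(t-t_*(\sigma))\,d\sigma .$$

The function $\Gamma$ is even and decreases to zero in $|t|$, so it is a positive mixture of indicators of centered intervals. The intersection of finitely many intervals $(t_j-\rho_j,t_j+\rho_j)$ has length
$$\min_{j,l}\big(\rho_j+\rho_l-|t_j-t_l|\big)_+ .$$
Hence $\int\prod_j\Gamma(t-t_j)\,dt$ cannot decrease when all distances $|t_j-t_l|$ shrink.

Expanding powers as multiple integrals gives $\int\chi^l\,dt\le\int\chi_*^l\,dt$ for every integer $l\ge1$. The functions $e^x-1$ and $(e^x-1)^2$ have nonnegative Taylor coefficients. It therefore suffices to prove the lemma for $\chi_*$.

We have $\Gamma(0)=U$ and $\Gamma'(0+)=-1/2$. For $t>0$, we also have $\Gamma''(t)=P_\phi(t)\le2/(\pi\cosh t)<1$. Writing $\bar x=\min(|x|,n/2)$, we obtain
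$$n\big[U-\Gamma(x/n)\big]\ \ge\ d_n(x):=\frac{\bar x}2-\frac{\bar x^2}{2n}\ \ge\ \frac{\bar x}4 .$$
Consequently,
$$2nU-\chi_*(x/n)\ \ge\ D_n(x):=\int_{-1}^1d_n(x-\operatorname{artanh}\sigma)\,d\sigma .$$
The function $D_n$ does not depend on $\phi$. Restricting the integral to $\sigma x\le0$ gives $D_n(x)\ge\bar x/4$. Moreover,
$$D_n(x)\to\frac12\int_{-1}^1|x-\operatorname{artanh}\sigma|\,d\sigma=\log(2\cosh x).$$

For $j=1,2$, dominated convergence now gives
$$\int_{|t|\le1/2}e^{j\chi_*}\,dt\le(1+o(1))\frac{e^{2jnU}}n\int_{\mathbb R}\frac{dx}{(2\cosh x)^j}.$$
The last integral equals $1/2$ when $j=2$.

For $|t|>1/2$ we have $(e^{\chi_*}-1)^j\le\chi_*e^{j\chi_*}\le\chi_*e^{2jnU-n/8}$. Since $\int\chi_*\,dt=O(n)$, this region is negligible. ∎

**Theorem 1.** Each $\tau_n$ is finite, and $\tau_n\le(1+o(1))\,\beta^n/(4\sqrt n)$.

*Proof.* Put $\psi=\bar\theta/|\theta|^2$, so that $\theta^\top\psi=1$. Define an antisymmetric matrix by
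$$\Omega_{ij}=\psi_i\bar\partial\psi_j-\psi_j\bar\partial\psi_i=\overline{(\theta_i\theta_j'-\theta_j\theta_i')}\,/\,|\theta|^4 .$$
Then $\Omega\theta=-\bar\partial\psi$.

We identify an antisymmetric matrix with the vector of its entries above the diagonal. The Euclidean norm of this vector bounds the operator norm of the matrix. By Lagrange's identity,
$$|\Omega|=\kappa e^\chi,\qquad\text{where}\quad \kappa^2=\partial\bar\partial\log|\theta|^2 .$$

If $\Xi$ is antisymmetric and $\bar\partial\Xi=\Omega$, then $g=\psi+\Xi\theta$ is analytic and $\theta^\top g=1$. On the circle, $|g|\le1+|\Xi|$.

Take a solution $\Xi$ that is smooth near the closed disc, and subtract its best $H^\infty$ approximation on the circle. By $H^1$–$L^\infty$ duality and Stokes' formula [16, Chs. IV, VIII], the resulting $g$ satisfies
$$\|g\|_\infty\le1+\sup_{\|E\|_1\le1}\ \frac1\pi\int_{\mathbb D}\kappa\,e^\chi\,|E|\,dA. \tag{9}$$
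Here $E$ may be taken scalar, since a vector-valued $H^1$ function is dominated by the outer function with the same boundary modulus.

We use two classical bounds for $\|E\|_1\le1$. The second is Carleman's inequality [18]:
$$|E(\lambda)|\le\frac1{1-|\lambda|^2},\qquad \frac1\pi\int_{\mathbb D}|E|^2\,dA\le1. \tag{10}$$

Let $S\subset\mathbb D$ be the region $|\phi|\le\pi/4$. By Lemma 3(i),
$$e^\chi\le8^{n/2}+(e^\chi-1)\mathbf 1_S .$$
In $\mathbb D$ we have $\kappa^2=\partial\bar\partial\log\sum_i|c_i|^2$. This logarithm is subharmonic in the plane and is at most $2n\log|\lambda|+O(1)$ at infinity. Jensen's formula thus gives $\pi^{-1}\int_{\mathbb D}\kappa^2\,dA\le n$. By Cauchy–Schwarz and (10), the term $8^{n/2}$ contributes at most $\sqrt n\,8^{n/2}$ to (9).

For the other term, use the pointwise bound in (10). In the coordinate $\zeta=t+\mathrm i\phi$,
$$\frac{|d\lambda|}{1-|\lambda|^2}=\frac{|d\zeta|}{2\cos\phi},\qquad \kappa\,|d\lambda|=\tfrac12\sqrt{h_{tt}+h_{\phi\phi}}\;|d\zeta| .$$
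By (6), the contribution of this term is at most
$$\frac1{4\pi}\int_{-\pi/4}^{\pi/4}\frac{d\phi}{\cos\phi}\int_{\mathbb R}\big(\sqrt{h_{tt}}+n\tan|\phi|\big)(e^\chi-1)\,dt .$$

Since $\int h_{tt}\,dt\le2n$, Cauchy–Schwarz and Lemma 4 bound the inner integral by
$$\big(1+o(1)+O(|\phi|)\big)\,e^{2nU(\phi)} .$$
By (5), the total is at most $(1+o(1))\beta^n/(4\sqrt n)$. The remaining terms in (9) are negligible because $\sqrt8<\beta$. For each fixed $n$, all these bounds are finite and independent of the family. ∎

**Remark 1.** We have $\tau_1^2\le2$. Indeed, for $n=1$ one has $f_i=\alpha_i+\gamma_is$ with nonnegative vectors $\alpha,\gamma$, and $f=|\alpha|+|\gamma|s$. Let $\hat\alpha,\hat\gamma$ be the corresponding unit vectors. The constant $g=(\hat\alpha+\hat\gamma)/(1+\hat\alpha^\top\hat\gamma)$ satisfies $\sum_i f_ig_i=f$ and $|g|^2\le2$. □

### B. Synthesis without Noise Information

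The next theorem combines controllers by means of Theorem 1 and then selects a least favorable spectrum. The second step is the usual saddle-point argument of minimax design [4].

**Theorem 2.** Let Assumption 1 hold and let $\varepsilon>0$. There is an admissible controller $u_k=K_zz_k$, depending only on the plant, the weights and $\varepsilon$, such that
$$J(K_z,\Phi)\le(1+\varepsilon)\,\tau_n^2\,J^\star(\Phi)\qquad\text{for all }\Phi\in\mathcal P_n .$$

*Proof.* We first show that, whenever $\sum_i\Phi_i$ is strictly positive,
$$J^\star\Big(\sum_i\Phi_i\Big)\le\tau_n^2\sum_iJ^\star(\Phi_i). \tag{11}$$
Take $g$ from Definition 2. Averaging it with $\overline{g(\bar\lambda)}$ makes its coefficients real. For admissible responses $T_i$, the combination $T=\sum_i\theta_ig_iT_i$ solves (2), because $\sum_i\theta_ig_i=1$. Since $cT=\sum_ig_ic_iT_i$, Cauchy–Schwarz gives
$$J\Big(T,\sum_i\Phi_i\Big)\le\tau_n^2\sum_iJ(T_i,\Phi_i).$$
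Lemma 2 and the infimum over the $T_i$ prove (11).

The function $J^\star$ is finite, concave and positively homogeneous on $\mathcal P_n$. It is therefore continuous at strictly positive spectra. Let $\mathcal C$ be the closed convex hull of $\{\Phi\in\mathcal P_n:J^\star(\Phi)\le1\}$. This set is compact by (3).

Let $\Phi_0$ be the positive constant with $J^\star(\Phi_0)=\varepsilon$. Choose $\Psi\in\mathcal C$ to maximize $J^\star(\Phi_0+\Psi)$, and put $\hat\Phi=\Phi_0+\Psi$ and $\hat J=J^\star(\hat\Phi)$. By (11) and continuity,
$$\hat J\le(1+\varepsilon)\tau_n^2 .$$
Let $K_z$ be the gain of Lemma 2 for $\hat\Phi$, with response $\hat T$.

Fix $\Phi\in\mathcal C$, and choose $M$ with $|\Phi-\Psi|\le M\hat\Phi$. For an admissible response $T$, put $\rho^2=J(T-\hat T,\hat\Phi)$, using the quadratic form in (3). Optimality of $\hat T$ gives $J(T,\hat\Phi)=\hat J+\rho^2$. For $0<\delta<\min(1,1/M)$,
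$$\begin{aligned}
J\big(T,\hat\Phi+\delta(\Phi-\Psi)\big)&\ge\hat J+\delta J(\hat T,\Phi-\Psi)+(1-\delta M)\rho^2-2\delta M\rho\,\hat J^{1/2}\\
&\ge\hat J+\delta J(\hat T,\Phi-\Psi)-\frac{\delta^2M^2\hat J}{1-\delta M}.
\end{aligned}$$
The infimum of the left side over $T$ is at most $\hat J$, by the choice of $\Psi$. Letting $\delta\to0$ gives $J(\hat T,\Phi)\le J(\hat T,\Psi)\le\hat J$. Homogeneity completes the proof. ∎

### C. A Matching Lower Bound

The hard plants come from an interpolation problem in the half-plane. In this subsection,
$$\|Z\|^2=\frac1{2\pi}\int_{\mathbb R}|Z(\mathrm i\omega)|^2\,d\omega .$$
For $N\ge1$ and $j=1,\dots,N$, put $\phi_j=\pi(2j-N-1)/(2N)$ and $s_j=e^{\mathrm i\phi_j}$. The Butterworth polynomial $F(s)=\prod_j(s+s_j)$ satisfies
$$F(s)F(-s)=1+(-s^2)^N,\qquad F(s)=s^NF(1/s).$$
Define
$$Z_0(s)=\frac{(-s)^N}{F(s)(1+s)},\qquad \Lambda_N=\frac1N\sum_{j=1}^N\frac{|F(s_j)|^2}{|1+s_j|^2}.$$
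Let $\mathcal Z$ be the set of real rational functions that have no poles in $\operatorname{Re}s\ge0$, are $O(s^{-N-1})$ at infinity, and agree with $Z_0$ at every $s_j$.

**Lemma 5.** The following statements hold.

(i) $\displaystyle\inf_{Z\in\mathcal Z}\|s^NZ\|^2+\inf_{Z\in\mathcal Z}\|Z\|^2\le1/2$.

(ii) Every $Z\in\mathcal Z$ satisfies $\|s^NZ\|^2+\|Z\|^2\ge\Lambda_N^2/2$.

(iii) $\Lambda_N\ge(1-o(1))\,\beta^N/(4\sqrt N)$.

*Proof.* (i) The function $Z_\infty=-1/\big(s^NF(s)(1+s)\big)$ agrees with $Z_0$ at every $s_j$, because $(-s_j^2)^N=-1$. Also,
$$\|s^NZ_\infty\|^2+\|Z_0\|^2=\|(1+s)^{-1}\|^2=1/2 .$$
Multiply $Z_\infty$ by $(s/(s+\delta))^N$ and $Z_0$ by $(1+\delta s)^{-N}$. This removes the pole at zero and gives the required decay, without increasing either norm.

The interpolation errors tend to zero with $\delta$. They can be corrected by adding terms $\ell(s)/(1+s)^{2N}$, where $\ell$ is a real polynomial of degree below $N$ whose coefficients tend to zero.

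(ii) Integrate
$$\frac{F(s)^2Z(s)}{F(-s)(1+s)}=\frac{F(s)^3Z(s)}{\big(1+(-s^2)^N\big)(1+s)}$$
along the imaginary axis. On $|s|=1$ we have $F^2=s^N|F|^2$ and $(1+s)^2=s|1+s|^2$. The residue at $s_j$ is therefore
$$\frac{F(s_j)^2(-s_j)^N}{(1+s_j)^2}\cdot\frac{-s_j}{2N}=\frac{|F(s_j)|^2}{2N|1+s_j|^2}.$$
The residues sum to $\Lambda_N/2$. Since $|F(s)|=|F(-s)|$ on the axis, Cauchy–Schwarz gives $\Lambda_N/2\le\|FZ\|/\sqrt2$. Finally, $\|FZ\|^2=\|s^NZ\|^2+\|Z\|^2$.

(iii) Since $|F(\mathrm i\omega)|^2\ge\max(1,\omega^{2N})$, formula (4) gives $|F(s_j)|^2\ge e^{2NU(\phi_j)}$. Hence
$$\Lambda_N\ge\frac1{4\pi}\cdot\frac\pi N\sum_je^{2NU(\phi_j)} .$$
The function $e^{2NU}$ is unimodal, so this Riemann sum differs from its integral by $O(\beta^N/N)$. Now apply (5). ∎

**Theorem 3.** Let $n\ge2$, let $\mathcal M$ be incomplete, and let $\varepsilon>0$. Put $N=n$, or $N=n-1$ if Assumption 2 is imposed. There exist a single-input plant of order $n$ with $D=0$ that satisfies Assumption 1, weights $q,R$, and two noise models with spectra $\Phi_1,\Phi_2$, such that:

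(i) $\mathcal M\Phi_1=\mathcal M\Phi_2$, and $|r_j(\Phi_1)-r_j(\Phi_2)|\le\varepsilon\,r_0(\Phi_1)$ for every $j$;

(ii) every admissible controller satisfies $\max_{i=1,2}J(\mathcal K,\Phi_i)/J^\star(\Phi_i)\ge\Lambda_N^2-\varepsilon$.

*Proof.* Fix a small $\delta>0$. By Lemma 5(i), there are $Z_1,Z_2\in\mathcal Z$ and $M\ge1$ with
$$\|s^NZ_1\|^2+\|Z_2\|^2+M^{-1}\|s^NZ_2\|^2\le\tfrac12+\delta. \tag{12}$$
These stay fixed while a parameter $\eta\in(0,1)$ tends to zero.

*The plant.* Use the coordinate $\lambda=(1-\eta s)/(1+\eta s)$, and let $\lambda_j\in\mathbb D\setminus\{0\}$ correspond to $s_j$. Let $b$ be the real polynomial of degree at most $N$ with $b(0)=0$ and
$$\lambda_j\,b(\lambda_j)\,(1+\eta s_j)^{N+1}Z_0(s_j)=1,\qquad j=1,\dots,N .$$
Put
$$a=(1-\gamma\lambda)^{n-N}\prod_j(1-\lambda/\lambda_j),$$
where $\gamma$ is real, $1/3\le|\gamma|\le1/2$ and $b(1/\gamma)\ne0$. The sign of $\gamma$ is chosen below. The polynomials $a$ and $b$ are coprime and $\deg a=n$. A minimal realization of $b/a$ thus has order $n$, has $D=0$, and satisfies Assumption 1.

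A stable real rational $Y$ extends to a stable solution of (2) exactly when $\lambda_jb(\lambda_j)Y(\lambda_j)=1$ for all $j$. Equivalently,
$$Z(s)=\frac{Y(\lambda)}{(1+\eta s)^{N+1}}\in\mathcal Z .$$
Since $|d\vartheta|=2\eta\,d\omega/(1+\eta^2\omega^2)$, the input variance under a spectrum $\Phi$ is
$$2\eta\cdot\frac1{2\pi}\int_{\mathbb R}|Z(\mathrm i\omega)|^2\,\tilde\Phi(\omega)\,d\omega,\qquad \tilde\Phi(\omega)=(1+\eta^2\omega^2)^N\,\Phi(\lambda). \tag{13}$$

*The spectra.* Take $\Delta$ from Definition 1, and set
$$\Phi_1=\Big|\frac{1-\lambda}{2\eta}\Big|^{2N},\qquad \Phi_2=\Phi_1+M\Delta .$$
Their difference is fixed and lies in $\ker\mathcal M$, while $r_0(\Phi_1)\to\infty$. This gives (i) for small $\eta$.

We have $\tilde\Phi_1=\omega^{2N}$. On $|\omega|\le\eta^{-1/2}$, the function $\tilde\Delta$ tends uniformly to $1$. Elsewhere, $|\tilde\Delta-1|=O(\eta^N)\,\omega^{2N}$. Hence, for small $\eta$,
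$$1-\delta\le\frac{\tilde\Phi_2(\omega)}{\omega^{2N}+M}\le1+\delta\qquad\text{for all }\omega. \tag{14}$$
In particular $\Phi_2\in\mathcal P_n$. Without Assumption 2, both spectra occur by Lemma 1(i).

Under Assumption 2, the spectrum $\Phi_1\in\mathcal P_{n-1}$ occurs with $V=0$. For $\Phi_2$, let $\Delta_n$ and $a_n$ be the coefficients of $\lambda^n$ in $\Delta$ and $a$. Choose the sign of $\gamma$ so that $V=M\Delta_n/a_n\ge0$. Then $\Phi_2-V|a|^2$ has degree at most $n-1$, and $V$ stays bounded because $|a_n|\ge1/3$. The identity
$$1-\frac\lambda{\lambda_j}=\frac{2\eta(s-s_j)}{(1+\eta s)(1-\eta s_j)}$$
shows that $(1+\eta^2\omega^2)^N|a|^2=O(\eta^{2N})(1+\omega^{2N})$. By (14), $\Phi_2-V|a|^2\ge0$ for small $\eta$. So $\Phi_2$ also occurs.

*The costs.* Fix such an $\eta$ and take $R=1$. By (13), (14) and Lemma 5(ii), every admissible controller satisfies, for every $q>0$,
$$J(\mathcal K,\Phi_1)+M^{-1}J(\mathcal K,\Phi_2)\ge2\eta(1-\delta)\,\Lambda_N^2/2 .$$
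The controllers that correspond to $Z_1$ and $Z_2$ have finite output variances. For small enough $q$, (12)–(14) therefore give
$$J^\star(\Phi_1)+M^{-1}J^\star(\Phi_2)\le2\eta(1+\delta)\big(\tfrac12+2\delta\big).$$
The larger of the two cost ratios is at least the quotient of these bounds. That quotient tends to $\Lambda_N^2$ as $\delta\to0$. ∎

**Remark 2.** The noise covariances in Theorem 3 can be made positive definite. Add the same small independent white noises to both models. The summaries remain equal and no cost decreases. The costs of the two comparison controllers change by arbitrarily little. □

We can now answer Problem 1.

**Theorem 4.** For every $n\ge2$ and every incomplete summary $\mathcal M$,
$$\Lambda_n^2\le\Pi_n(\mathcal M)\le\tau_n^2,\qquad \Lambda_{n-1}^2\le\Pi_n^{\rm ind}(\mathcal M)\le\tau_n^2 .$$
Consequently, as $n\to\infty$, uniformly over incomplete summaries,
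$$\Pi_n(\mathcal M)=(1+o(1))\frac{e^{8Gn/\pi}}{16n},$$
$$(1-o(1))\frac{e^{8G(n-1)/\pi}}{16n}\le\Pi_n^{\rm ind}(\mathcal M)\le(1+o(1))\frac{e^{8Gn/\pi}}{16n}.$$

*Proof.* The first line follows from Theorems 2 and 3 as $\varepsilon\to0$. The rest follows from Theorem 1 and Lemma 5(iii). ∎

## V. Examples

Both examples satisfy Assumption 2 and use window one.

The first concerns the program of [1, Theorem 2]. Set its realized-noise terms to zero and replace its covariance bound by the true covariance. What remains is
$$\min_{K_z,\,P\succ0}\operatorname{tr}(P\Sigma^\xi)\quad\text{s.t.}\quad P\succeq(1+\mu)A_{\rm cl}^\top PA_{\rm cl}+\bar Q+K_z^\top R'K_z, \tag{15}$$
where $A_{\rm cl}=A_z+B_zK_z$ and $\mu>0$. We call (15) the exact-data form. For a scalar plant, $z_k=[u_{k-1}\ \ y_{k-1}]^\top$, $R'=R/2$ and $\bar Q=\operatorname{diag}(R/2,q)$.

**Proposition 1.** For $0<\varepsilon\le1$, let $A=1+\varepsilon$, $B=C=q=1$, $D=0$ and $R=\varepsilon^{-3}$. Let $\operatorname{Var}w_k=\varepsilon^2$ and $\operatorname{Var}v_k=1$. For every $\mu>0$, every minimizer of (15) has
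$$J/J^\star\ge1/(110\,\varepsilon).$$

*Proof.* Up to a positive factor and an additive constant, (15) minimizes
$$\sum_{k\ge0}(1+\mu)^k\big[(1+\mu)y_k^2+(1+\mu/2)Ru_k^2\big]$$
along the noise-free trajectory from $z_0=[0\ \ 1]^\top$. On this trajectory $y_0=A$ and $y_{k+1}=Ay_k+u_k$.

The unique optimal input is $u_k=-\rho y_k$ with $|A-\rho|<1$, so $\rho>\varepsilon$. A lifted gain realizes it, since $y_k=Ay_{k-1}+u_{k-1}$. Every minimizer thus assigns the coefficient $-\rho A$ to $y_{k-1}$.

In the noisy loop, $v_{k-1}$ is independent of $(u_{k-1},x_{k-1})$. Hence $\operatorname{Var}u_k\ge\varepsilon^2$ and $J\ge1/\varepsilon$.

For comparison, take $Y=(A^2-1)^2/(A-\lambda)^2$ and $X=(1-\lambda^2Y)/(1-A\lambda)$. Both are stable, and they solve (2). On the circle $|a|=|A-\lambda|\ge\varepsilon$, so $\Phi=|a|^2+\varepsilon^2\le2|a|^2$. Moreover,
$$\|aY\|_2^2=(A^2-1)^3\le27\varepsilon^3,\qquad \|aX\|_2^2=1+\|Y\|_2^2\le28 .$$
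Thus $J^\star\le2(28+27)=110$. ∎

On the same plants, Theorem 2 and Remark 1 give a lifted gain with ratio at most $2.01$. The loss in Proposition 1 is therefore due to the program, and it can be avoided with the same controller class and the same information.

The second example shows that the single-output assumption is needed.

**Proposition 2.** Let $A=\operatorname{diag}(2,-1/2)$, $B=[1\ \ 1]^\top$, $C=I$ and $D=0$, with stage cost $|y|^2+Ru^2$. Let $w=0$, and let $v$ have covariance
$$V_\pm=\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix}.$$
The two models have the same $\Sigma^\xi$. For every $R>0$, every admissible controller has $J/J^\star\ge3R/2$ on one of them.

*Proof.* The lifted noise is $e=\lambda w+(I-\lambda A)v$. For both signs, its covariance is $V_\pm+AV_\pm A^\top=\operatorname{diag}(5,5/4)$.

Under $V_\pm$, the signal $y^{(1)}\mp y^{(2)}$ is noise-free, and the plant is observable from it. A stabilizing controller that uses only this signal drives $x$ and $u$ to zero. Hence $J^\star\le\operatorname{tr}V_\pm=2$.

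Now fix an admissible controller, and let $H$ be the closed-loop map from $e^{(1)}$ to $u$. The maps from $w^{(1)}$ to $u$ and to $x^{(1)}$ are $\lambda H$ and $\lambda(1+\lambda H)/(1-2\lambda)$. Both are stable, so $H$ is stable and $H(1/2)=-2$. This gives
$$\|H\|_2^2\ge\tfrac34|H(1/2)|^2=3 .$$
The average of the two costs is the cost under $V=I$, which is at least $R\,\|(1-2\lambda)H\|_2^2\ge3R$. ∎

## VI. Conclusion

For single-output plants, the worst-case guarantee of a lifted design can be improved from unbounded to $(1+o(1))e^{8Gn/\pi}/(16n)$. No incomplete summary of the lifted noise improves the leading term when the two noises may be correlated. When they are independent, none improves the order, and the leading constant remains open.

The hard plants in Theorem 3 have clustered unstable poles and a small output weight, so the result does not describe typical plants. The lower bound also does not cover adaptive controllers or methods that fit a full noise model to raw data. An efficient finite-sample construction of the gain in Theorem 2 is left for future work.
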